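# THE EMPTY CELLS OF THE HISTOGRAM FOR SUBSET SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose $n$ residues independently and uniformly modulo a large prime $p$, form all $2^n$ subset sums, and put $\lambda=2^n/p$. For fixed $\delta>0$ and $1\le\lambda\le(1-\delta)\log p$, we show that the number of residues missed is asymptotic in probability to $pe^{-\lambda}$, as it would be for $2^n$ independent draws. If $\lambda-\log p\to\infty$, then with probability tending to one no residue is missed. It follows that the Erdős–Rényi covering number equals $\lceil\log_2(p\log p)\rceil$ for almost all primes. We also find the asymptotic size of the largest gap between the subset sums of $n$ uniform points on the circle.

## 1. Introduction.

The extreme bars of a histogram are often predicted by treating the bars as independent. For a histogram of $k$ independent sums of $n$ integer-valued variables, Freedman (1977) and Diaconis and Freedman (1980) justified this for the largest deviation. Their model uses $kn$ independent variables. This paper considers the opposite situation, in which the sums share all their summands. Draw $n$ numbers, and make a histogram of their $2^n$ subset sums. We reduce the sums modulo a prime, so that the shape to be expected is flat. The question is when the downward deviation reaches 100%, that is, when some cell is empty.

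Let $p$ be prime, and let $a_1,a_2,\dots$ be independent and uniform on $\mathbb Z_p$. For class intervals of width $\ell$, put

$$N_x=\#\{\alpha\in\{0,1\}^n:\ \textstyle\sum_i\alpha_ia_i\in\{x,\dots,x+\ell-1\}\},\qquad x\in\mathbb Z_p. \tag{1.1}$$

The main case is $\ell=1$. The average height and the empirical generating function of the heights are

$$\lambda=\ell\,2^n/p,\qquad Z_n(z)=\frac1p\sum_x z^{N_x}. \tag{1.2}$$

With $0^0=1$, the number of empty cells is $pZ_n(0)$. We assume

$$p\to\infty,\qquad 1\le\ell\le(\log p)^4,\qquad 1\le\lambda=O(\log p). \tag{1.3}$$

Independent sums would give $Z_n(z)\approx e^{-(1-z)\lambda}$, so the last empty cell would disappear near $\lambda=\log p$.

For $\ell=1$, Erdős and Rényi (1965) showed that empty cells are unlikely once $\lambda$ is a large multiple of $\log p$. The other direction has been harder. Erdős and Hall (1978) proved the Poisson law for the heights when $\lambda$ is of constant order, and found empty cells for $\lambda<b\log\log p$, with $b$ a positive constant. Ma and Tang (2026) reached $\lambda\asymp(\log p)^{\alpha}$ for every $\alpha<1/2$, and asked for the correct exponent. The following theorem gives the exponent, the constant, and the number of empty cells.

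**(1.4) Theorem.** *Assume (1.3), and fix $\delta>0$. Let $z=z_p\in[0,1]$ satisfy $(1-z)\lambda\le(1-\delta)\log p$. Then*
$$e^{(1-z)\lambda}Z_n(z)\to1\quad\text{in probability.}$$

**(1.5) Corollary.** *Let $p\to\infty$ and $1\le\ell\le(\log p)^4$.*

(a) *If $1\le\lambda\le(1-\delta)\log p$ for a fixed $\delta>0$, then for each fixed $j\ge0$ the number of $x$ with $N_x=j$ is asymptotic in probability to $pe^{-\lambda}\lambda^j/j!$.*

(b) *If $\lambda-\log p\to\infty$, then with probability tending to one no cell is empty.*

(c) *Suppose $\lambda/\log p\to\beta\in(0,\infty)$. Fix $z\in(0,1)$ with $\beta(1-z)<1$. The number of $x$ with $N_x\le z\lambda$ is $p^{1-\beta(1-z+z\log z)+o(1)}$, where $o(1)$ tends to zero in probability.*

Let $f(p)$ be the least $n$ for which the subset sums of a random $n$-element subset of $\mathbb Z_p$ cover the group with probability at least $1/2$.

**(1.6) Corollary.** *For each $\delta>0$ and all sufficiently large primes $p$,*
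$$\lceil\log_2(p\log p)-\delta\rceil\le f(p)\le\lceil\log_2(p\log p)+\delta\rceil .$$
*In particular, $f(p)=\lceil\log_2(p\log p)\rceil$ for a set of primes of relative density one.*

Together with the Erdős–Rényi upper bound, this answers Problem 4.1 of Ma and Tang: their constant $c_*$ is $1/\log2$.

**(1.7) Corollary.** *Let $G_n$ be the largest gap between the $2^n$ subset sums of $n$ independent uniform points of $\mathbb R/\mathbb Z$. Then $2^nG_n/n\to\log2$ in probability.*

This is also the answer for $2^n$ independent points. For subset sums on the line, Lueker (1998) proved exponentially small bounds on gaps. Borgs, Chayes, Mertens and Nair (2009) proved Poisson behavior for a bounded number of neighboring sums.

Section 2 explains the method. Section 3 develops the estimates, and section 4 proves (1.4). Section 5 derives the corollaries and discusses the conditions.

## 2. A Heuristic Argument.

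Nothing in this section is used in the proofs.

The second moment of $Z_n(0)$ is the chance that two random cells are both empty. Near the threshold, two cells hold about $2\log p\approx1.39n$ sums on average. Inclusion–exclusion then needs joint probabilities for more than $n$ sums at a time. So many sums are necessarily linearly dependent, and the usual comparison with independent sums breaks down.

Instead, split the summands into a small group of $m$ and a large group of $M=n-m$. A cell is empty when the cube of sums from the large group avoids a set $A$ of $2^m$ points determined by the small group. This is an intersection of $2^M$ events. Diaconis and Freedman bound such an intersection by a product, using an inequality of Mallows. Here that role is played by the Gowers–Cauchy–Schwarz inequality. Each factor in the resulting product is the chance that $A$ is avoided by a *shrunken* cube, whose edges are short.

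Two things are gained by shrinking.

- The shrunken cube meets only a short window, which contains about $n^{3/4}$ points of $A$. These are few enough to be linearly independent, so they can be moved independently.
- Each of these points is hit only about $n^{0.3}$ times on average. Inclusion–exclusion of low order is then enough.

The window contains about $n^{0.7}$ points which matter, and $n^{0.7}\cdot n^{0.3}=n$. So one problem of order $n$ has been replaced by two problems of smaller order.

The shrunken cube is degenerate with probability about $1/p$, for instance when an edge vanishes. Then half its vertices are redundant. If $\lambda$ now denotes the mean height for the cube in question, this contributes about $p^{-1}e^{-\lambda/2}$. That is negligible against $e^{-\lambda}$ exactly when $\lambda$ is below $2\log p$, which is the range the second moment requires.

## 3. Probability Approximations.

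Assume (1.3), so $n\sim\log_2p$. Fix $0<\delta<1$, let $z\in[0,1]$, and put $w=1-z$. Inequalities are asserted for sufficiently large $p$. The positive constants $C,c$ may depend on $\delta$ and on the bound in (1.3).

For $y\in\mathbb Z_p$, let $|y|$ be the distance to $0$, and let $e(y)=\exp(2\pi iy/p)$. Write $\operatorname{av}$ for an average, over $\mathbb Z_p$ unless otherwise indicated. Put
$$\hat f(t)=\sum_yf(y)e(-ty),\qquad \|f\|_W=p^{-1}\sum_t|\hat f(t)| .$$
This norm is submultiplicative. It is at most $C\log p$ for the indicator of an arithmetic progression.

The parameters are
$$m=\lfloor n^{0.8}\rfloor,\quad M=n-m,\quad \mu=\ell2^m/p,\quad \eta=\lfloor n^{0.2}p2^{-m}\rfloor,\quad H=\eta/\log n,$$
$$\zeta=\lfloor\eta e^{-n^{0.9}}\rfloor,\quad \zeta_1=\lfloor\eta e^{-2n^{0.9}}\rfloor,\quad \gamma=2^{-15},\quad k=2^{34},\quad L=k! .$$
Thus
$$2^M\mu=\lambda,\qquad p/\eta=e^{o(n)},\qquad \ell2^M/\eta\le Cn^{0.8}. \tag{3.1}$$

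Fix $0<\theta\le1/10$ so small that at most $p^{\delta/8}$ vectors in $\{0,\pm1\}^M$ have $\theta n$ or fewer nonzero entries. Two points of $\{0,1\}^M$ are *far apart* if they differ in more than $\theta n$ places.

Two standard facts will be used.

- If $j\le n^{0.9}$ vectors with entries $0,\pm1$ are independent over $\mathbb Q$, they are independent modulo $p$. Indeed, their minors are at most $j^j<p$ in absolute value.
- If at least $j$ terms of a real sequence have absolute value at least $b>0$, then at most a fraction $j^{-1/2}$ of its subset sums lie in any half-open interval of length $b$ (Erdős, 1945).

**A smoothing kernel.** Take an even function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. Choose it so that its inverse Fourier transform satisfies $|\check\chi(x)|+|\check\chi'(x)|\le Ce^{-\sqrt{|x|}}$. A cutoff in the Gevrey class of order $3/2$ will do. Put
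$$\kappa(y)=\sum_{j\in\mathbb Z:\ Lj\equiv y}H^{-1}\check\chi(j/H).$$
By Poisson summation, $\hat\kappa(t)=\chi(H|Lt|/p)$. Also $\sum_y|\kappa(y)|\le C$.

Let $\tau$ be the indicator of $\{0,\dots,\ell-1\}$, and let $\psi=\kappa*\tau$. Then $\sum\psi=\ell$ and $\sum|\psi|\le C\ell$. Since $LH\le\eta$,
$$|\psi(y)|\le C\ell H^{-1}e^{-\sqrt{|y|/\eta}},\qquad |\psi(y+Lj)-\psi(y)|\le C\ell|j|/H^2. \tag{3.2}$$

**The shrunken cube.** Let $B$ be binomial $(2\eta^2,1/2)$, centered at its mean. Then
$$0\le\phi(t):=E\,e(tB)\le\exp(-\eta^2|t|^2/p^2),\qquad p^{-1}\sum_t\phi(t)\le C/\eta. \tag{3.3}$$
So the atoms of $B$ modulo $p$ are at most $C/\eta$. Let $B_{i0},B_{i1}$, for $1\le i\le M$, be independent copies of $B$. Put
$$b_i=B_{i1}-B_{i0},\qquad T_\omega=\sum_iB_{i,\omega_i}\quad(\omega\in\{0,1\}^M).$$

The first lemma is the Gowers–Cauchy–Schwarz inequality of Gowers (2001), in the box form given in Appendix B of Green and Tao (2010).

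**(3.4) Lemma.** *For nonnegative functions $F_\omega$ on $\mathbb Z_p$,*
$$E\prod_\omega F_\omega(T_\omega)\le\prod_\omega\Big[E\prod_{\omega'}F_\omega(T_{\omega'})\Big]^{2^{-M}} .$$

*Proof.* Given all pairs $(B_{j0},B_{j1})$ with $j\ne i$, the products over the faces $\omega_i=0$ and $\omega_i=1$ are independent. Apply the Cauchy–Schwarz inequality to their conditional means. Do this for $i=1,\dots,M$ in turn. □

**(3.5) Lemma.** *Let $u$ be uniform on $\mathbb Z_p^M$. Except with probability $p^{-10}$, it is* flat, *meaning that for all functions $f$ and all $v\in\mathbb Z_p$,*
$$\Big|2^{-M}\sum_\omega f(v+\omega\cdot u)-\operatorname{av}f\Big|\le e^{-cn}\|f\|_W .$$

*Proof.* For fixed $j$ and $t\neq0$, we have $E\cos^{2j}(\pi tu_i/p)=\binom{2j}j4^{-j}\le j^{-1/2}$. Choose $j$ with $e/\sqrt j\le2^{-12}$. By Markov's inequality, $\prod_i|\cos(\pi tu_i/p)|$ exceeds $e^{-M/2j}$ with probability at most $2^{-12M}$. Sum over $t\ne0$, and use Fourier inversion. □

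The next lemma is a crude version of a theorem of Odlyzko (1988).

**(3.6) Lemma.** *Choose $j\le n^{0.76}$ points independently and uniformly from $\{0,1\}^m$. The chance that they are affinely independent, and that their affine hull contains another point of the cube, is at most $0.8^m$.*

*Proof.* The extra point is an affine combination of $h\ge2$ of the points, with nonzero coefficients. Specify these $h$ points, a set of $h-1$ coordinates on which they are affinely independent, and the values of the extra point in those coordinates. There are at most $(4m)^j$ choices.

Given the entries in those coordinates, the coefficients are determined. In each other coordinate, the combination lies in $\{0,1\}$ with probability at most $3/4$, because $\{0,s\}+\{0,s'\}$ has at least three elements when $ss'\ne0$. Finally, $(4m)^j(3/4)^{m-j}\le0.8^m$. □

We turn to the small group of summands. Let $a_0',\dots,a_m'$ be independent and uniform on $\mathbb Z_p$. For $\sigma\in\{0,1\}^m$, put
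$$Y'_\sigma=a_0'-\sum_{i=1}^m\sigma_ia_i',\qquad \bar A(y)=\sum_\sigma\psi(y-Y_\sigma').$$
Then $\operatorname{av}\bar A=\mu$. Call $y$ a *defect* if one of the following holds.

(i) $|\bar A(y)-\mu|>\mu/\log n$.

(ii) The set of $\sigma$ with $Y'_\sigma\in[y,y+n^{0.55}\eta]$ has more than $n^{0.76}$ members, or is affinely dependent.

Let $\mathcal D_1$ be the set of points within distance $\eta$ of a defect. Let $\mathcal D_2$ be the set within distance $n^3\eta$ of a defect.

**(3.7) Lemma.** *With probability tending to one, $a_1',\dots,a_m'$ are such that, for every $a_0'$,*
$$|\mathcal D_2|\le n^{-8}p\qquad\text{and}\qquad\operatorname{av}\bar A^2\le n\mu^2 .$$

*Proof.* Changing $a_0'$ translates everything, and leaves these two quantities unchanged. By stationarity and Markov's inequality, it suffices to show that $P(0\in\mathcal D_2)\le n^{-13}$ and $E\bar A(0)^2\le C\mu^2$. We use the fact that up to $n^{0.76}$ affinely independent indices give independent uniform variables $Y'_\sigma$.

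*Defects of type (ii).* Each relevant interval lies in one of $n^3$ fixed intervals of length $2n^{0.55}\eta$. In one such interval, the expected number of the $Y_\sigma'$ is $\nu\le3n^{0.75}$. Put $j_0=\lfloor n^{0.76}\rfloor$. A violation produces either $j_0$ independent indices, or a smaller independent set whose hull contains another index. By (3.6), its probability is at most
$$\nu^{j_0}/j_0!+0.8^me^{\nu}\le e^{-n^{0.75}} .$$

*Defects of type (i).* Put $g=\bar A/\mu-1$ and $X_\sigma=\psi(y-Y'_\sigma)-\ell/p$. Then $\mu g(y)=\sum_\sigma X_\sigma$, with
$$EX_\sigma=0,\qquad E|X_\sigma|\le C\ell/p,\qquad |X_\sigma|\le C\ell/H .$$
Put $\nu_1=2^mH/p\ge n^{0.19}$, and expand $Eg(y)^{200}$. A tuple of indices whose largest affinely independent subset has $d$ members contributes at most $C2^{-md}\nu_1^{d-200}$.

If the distinct members of the tuple are independent, the term vanishes unless $d\le100$, and there are at most $C2^{md}$ such tuples. If they are dependent, there are at most $C\,0.8^m2^{md}$ such tuples. This follows from (3.6), since the hull contains at most $2^d$ points of the cube. Hence
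$$Eg(y)^{200}\le Cn^{-19},$$
and in particular $E\bar A(0)^2\le C\mu^2$.

Let $\kappa_1$ be defined like $\kappa$, with $H/2$ in place of $H$. Then $\hat\kappa_1=1$ on the support of $\hat g$, so $g=g*\kappa_1$. By Jensen's inequality, $g^{200}\le C\,g^{200}*|\kappa_1|$. Therefore
$$E\max_{|y|\le n^3\eta}g(y)^{200}\le Cn^{-19}\sum_x\max_{|y|\le n^3\eta}|\kappa_1(y-x)|\le Cn^{-16}\log n .$$
Markov's inequality completes the proof. □

The remaining results concern the shrunken cube. Call a frequency $t$ *minor* if $\hat\kappa(t)\ne1$. The next argument is of the type introduced by Halász (1977).

**(3.8) Lemma.** *If $t_1,\dots,t_{2k}$ are minor, then for every $t_0$,*
$$\operatorname{av}_{\xi\in\{0,1\}^{2k}}\ \phi\Big(t_0+\sum_i\xi_it_i\Big)\le\gamma .$$

*Proof.* The left side is at most $E\prod_i|\cos(\pi Bt_i/p)|$. By Hölder's inequality, this is at most the maximum over $i$ of
$$E\cos^{2k}(\pi Bt_i/p)=\sum_{|j|\le k}\binom{2k}{k+j}4^{-k}\phi(jt_i).$$
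The term $j=0$ is at most $k^{-1/2}=\gamma/4$. Every other $j$ divides $L$, so $|jt_i|\ge|Lt_i|/L\ge p/(LH)$. By (3.3), $\phi(jt_i)\le\exp(-(\log n/L)^2)$, which tends to zero. □

From now on, $Q$ denotes either the cube $\{0,1\}^M$ or one of its $M$ faces $\{\omega_i=0\}$. Put
$$R(y)=\sum_{\omega\in Q}\tau(T_\omega-y),\qquad\bar R(y)=\sum_{\omega\in Q}\psi(T_\omega-y).$$
Let $\sum'$ denote summation over ordered $j$-tuples in $Q$ whose members are pairwise far apart. Put $r=2\lceil n^{0.31}\rceil$ and
$$U_j(y)={\sum}'\Big[\prod_{i=1}^j\tau(T_{\omega^i}-y)-\prod_{i=1}^j\psi(T_{\omega^i}-y)\Big].$$
The restriction to far tuples is what permits the very small exceptional probability in the next result.

**(3.9) Proposition.** *Except with probability $p^{-10}$,*
$$|\operatorname{av}_JU_j|\le e^{-n^{0.9}}$$
*for every $Q$, every $1\le j\le r$, and every arithmetic progression $J$ with $\zeta_1$ distinct terms.*

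*Proof.* On a face, the sums form a translate of a cube of dimension $M-1$. The assertion covers all translates of $J$, so faces can be treated in the same way as the full cube. We treat the full cube.

Fix an even $K\ge2k+15k/\theta$. There are at most $p^2$ progressions, so by Markov's inequality it suffices to prove
$$E(\operatorname{av}_JU_j)^K\le p^{-15+o(1)} \tag{3.10}$$
uniformly in $j$ and $J$.

Put $s=jK=O(n^{0.31})$. A term in the expansion of the $K$th power is indexed by an $s\times M$ matrix of zeros and ones. Its rows form $K$ blocks of size $j$, and rows in the same block are far apart. Let $\xi_1,\dots,\xi_M$ be the columns. Let $\mathbf 1$ be the vector of ones, and let $\mathbf 1_g$ be the indicator of block $g$.

Put $\rho(t)=|\hat 1_J(t)|/\zeta_1$. Then $\rho\le1$ and $p^{-1}\sum_t\rho(t)\le p^{-1/2}$. In the Fourier expansion of $U_j$ there is a factor $1-\prod_i\hat\kappa(t_i)$. It lies in $[0,1]$, and vanishes unless some $t_i$ is minor. So the left side of (3.10) is at most
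$$\ell^s\sum_{\text{matrices}}p^{-s}{\sum_t}^*\ \prod_{g=1}^K\rho(t\cdot\mathbf 1_g)\prod_{i=1}^M\phi(t\cdot\xi_i)\,\phi(t\cdot(\mathbf 1-\xi_i)). \tag{3.11}$$
Here $\sum^*$ runs over those $t\in\mathbb Z_p^s$ which have a minor entry in every block.

Classify the matrices by the rational span $V$ of $\mathbf 1,\xi_1,\dots,\xi_M$. There are $e^{O(s^2)}=e^{o(n)}$ possible spaces. Fix one, of dimension $d$.

The affine dependencies among the rows are the vectors of $V^\perp$. A *circuit* is a minimal dependent set of rows. Given $V$, any affine basis of $d$ rows determines the matrix. Likewise, $|V\cap\{0,1\}^s|\le2^d$.

Choose a basis of $V$ from among the vectors $\xi_i$ and $\mathbf 1-\xi_i$, and bound the other factors $\phi$ by $1$. By (3.3),
$$p^{-s}{\sum_t}^*(\cdots)\le(C/\eta)^d. \tag{3.12}$$
If $h$ of the vectors $\mathbf 1_g$ are linearly independent modulo $V$, their factors $\rho$ improve this bound by $p^{-h/2}$. By (3.1), $\ell^s(C2^M/\eta)^d=e^{o(n)}$. So we need a saving of $p^{-15+o(1)}$ over the trivial bound $2^{Md}(C/\eta)^d$. There are three cases.

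*Case 1: some circuit has more than $k$ rows.* One row is then a combination, with nonzero coefficients, of at least $k$ independent rows. Extend these to a basis. Erdős's inequality gives $|V\cap\{0,1\}^s|\le2k^{-1/2}2^d\le\gamma2^d$. The saving is $\gamma^M$.

*Case 2: at least $2k$ blocks meet no circuit.* Membership in $V$ places no constraint on the coordinates in these blocks. For each $t$ in $\sum^*$, choose a minor entry in each of $2k$ such blocks, and apply (3.8). This gives
$$\sum_{\xi\in V\cap\{0,1\}^s}\phi(t\cdot\xi)\le\gamma2^d .$$
Specify the positions and values of $d$ columns which, with their complements, span $V$. There are at most $(M2^s)^d=e^{o(n)}$ choices. In (3.11), sum first over the remaining columns, obtaining at most $(\gamma2^d)^{M-d}$. Then sum over $t$ as in (3.12). The saving is $\gamma^Me^{o(n)}$.

*Case 3: neither of these holds.* List the blocks as follows. Choose an unlisted block which meets a circuit, and append all the unlisted blocks which meet that circuit. Repeat as long as possible, and then append the remaining blocks. Order the rows block by block.

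Each round lists at most $k$ blocks, so there are at least $(K-2k)/k\ge15/\theta$ rounds. The last block of each round contains a row that depends on earlier rows. Call such a block *closing*.

In a closing block $g$, let $\omega^*$ be the first row that depends on earlier rows. Let $\nu_g\in V^\perp$ express this dependence.

Consider first the closing blocks with $\nu_g\cdot\mathbf 1_g\neq0$. Since $\nu_g$ vanishes on later blocks, their indicators $\mathbf 1_g$ are independent modulo $V$. Each such block therefore saves $p^{-1/2}$ in (3.12).

The other closing blocks give savings in the number of matrices. Count the matrices by choosing the rows in order. There are at most $2^M$ choices for a row independent of its predecessors, and at most one for any other row. Suppose $\nu_g\cdot\mathbf 1_g=0$. Then $\nu_g$ involves at least one earlier row of block $g$, and each of these rows is independent of its predecessors.

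- If it involves exactly one such row $\omega$, then $\omega^*=\omega+v$, where $v$ is determined by the earlier blocks. The two rows are far apart, so $v$ has more than $\theta n$ nonzero entries. Each of them forces the corresponding entry of $\omega$. The saving is $2^{-\theta n}$.
- If it involves two or more such rows, fix all rows preceding $\omega^*$ except two of these. In each column, at most three of their four pairs of values put $\omega^*_i$ in $\{0,1\}$. The saving is $(3/4)^M$.

Thus each closing block saves a factor $2^{-\theta n}$ or better, and together they save $2^{-15n}$. Since $\gamma^M$ and $2^{-15n}$ are both $p^{-15+o(1)}$, this proves (3.10). □

Call $Q$ *free* if any two distinct $\omega,\omega'\in Q$ with $|T_\omega-T_{\omega'}|<\ell$ are far apart.

**(3.13) Proposition.** *There is an event $\mathcal T$, determined by the $B_{ij}$ and having probability at least $1-p^{-9}$, on which the following hold for every $Q$.*

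(a) *$|T_\omega|\le n^2\eta$ for all $\omega$.*

(b) *There is an interval $I\subset[-2n^2\eta,2n^2\eta]$, of length at most $n^{0.55}\eta$, such that $|\bar R|\le n^{-5}$ outside $I$. Also, $|\bar R(y)|\le e^{-n}$ when $|y|\ge n^3\eta/2$.*

(c) *If $Q$ is free, then for every progression $J$ with $\zeta_1$ distinct terms,*
$$\operatorname{av}_Jz^{R}\le(1+n^{-2})\operatorname{av}_Je^{-w\bar R}.$$

*Proof.* Let $\mathcal T$ be the event that the conclusion of (3.9) holds, that $\sum_{i,j}B_{ij}^2\le n^{1.02}\eta^2$, and that at least half the $b_i$ have absolute value at least $H$. Here the $B_{ij}$ and $b_i$ are regarded as integers.

Since $E\exp(B^2/2\eta^2)\le\sqrt2$, the second condition fails with probability at most $2^M\exp(-n^{1.02}/2)$. The third fails with probability at most $2^M(C/\log n)^{M/2}$. So $P(\mathcal T)\ge1-p^{-9}$.

*Claim (a).* Apply the Cauchy–Schwarz inequality to the second condition.

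*Claim (b).* Center $I$ at the mean of the $T_\omega$ over $Q$. By Hoeffding's inequality, the fraction of the $T_\omega$ more than $n^{0.55}\eta/4$ from this mean is at most $2\exp(-n^{0.08}/16)$. Now use (3.2), together with $\ell2^M/H\le n$. The last assertion follows from (a) and (3.2).

*Claim (c).* By Erdős's inequality, an interval of length $\eta$ contains at most a fraction $C(\log n)/\sqrt n$ of the $T_\omega$. So (3.1) and (3.2) give, for every $y$,
$$\sum_{\omega\in Q}|\psi(T_\omega-y)|\le Cn^{0.3}(\log n)^2\le n^{0.305}. \tag{3.14}$$
For $j\le r$, the tuples omitted from $\sum'\prod\psi$ therefore have total absolute weight at most
$$j^2\,n^{0.305j}\,p^{\delta/8}\,C\ell/H\le p^{-1/2}.$$
Since $Q$ is free, $\sum'\prod\tau=j!\binom{R}{j}$. Hence (3.9) gives
$$\Big|\operatorname{av}_J\Big[j!\binom Rj-\bar R^j\Big]\Big|\le2e^{-n^{0.9}} .$$

As $r$ is even, Taylor's theorem gives $z^R\le\sum_{j=0}^r(-w)^j\binom Rj$. By (3.14), the sum $\sum_{j=0}^r(-w\bar R)^j/j!$ differs from $e^{-w\bar R}$ by at most $e^{-n^{0.31}}$. Thus
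$$\operatorname{av}_Jz^R\le\operatorname{av}_Je^{-w\bar R}+2e^{-n^{0.31}} .$$
Finally, $e^{-w\bar R}\ge e^{-n^{0.305}}$ by (3.14). □

## 4. Proof of Theorem (1.4).

We first construct the summands so that the shrunken cube appears in them. Take the following variables, all independent:

- $a_0',\dots,a_m'$ and the $B_{ij}$, as in section 3;
- $u=(u_1,\dots,u_M)$, uniform on $\mathbb Z_p^M$;
- $\Delta=(\Delta_0,\dots,\Delta_m)$, uniform on $\{Lj:|j|\le\zeta\}^{m+1}$.

Put
$$a_i=a_i'+\Delta_i\quad(0\le i\le m),\qquad a_{m+i}=u_i+b_i\quad(1\le i\le M),\qquad x=a_0-\sum_iB_{i0}.$$
Then $x,a_1,\dots,a_n$ are independent and uniform. Let $\mathcal A$ be the σ-field spanned by $a_1',\dots,a_m'$. The variables $x,a_{m+1},\dots,a_n$ are independent of $\mathcal A$ and $a_1,\dots,a_m$ together.

The main estimate holds over twice the range of the theorem.

**(4.1) Proposition.** *Assume (1.3), and suppose $w\lambda\le(2-\delta)\log p$. On the event in (3.7), uniformly,*
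$$E\{Z_n(z)\mid\mathcal A\}\le(1+o(1))e^{-w\lambda}.$$

Some preparation is needed. Put
$$Y_\sigma=a_0-\sum_{i=1}^m\sigma_ia_i,\qquad A(y)=\sum_\sigma\tau(y-Y_\sigma),\qquad S_\omega=\omega\cdot u+T_\omega .$$
Then
$$N_x=\sum_\omega A(S_\omega),\qquad E\{Z_n(z)\mid\mathcal A\}=E\{z^{N_x}\mid\mathcal A\}. \tag{4.2}$$

Fix $a_0',\dots,a_m'$ satisfying the bounds of (3.7). Until the end of the proof of (4.1), all expectations are conditional on these values.

Let $h=\bar A$ outside $\mathcal D_1$, and $h=0$ on $\mathcal D_1$. The definition of a defect, (3.7), and the Cauchy–Schwarz inequality give
$$0\le h\le(1+1/\log n)\mu,\qquad\operatorname{av}h\ge(1-n^{-3})\mu. \tag{4.3}$$
Each of $\mathcal D_1$ and $\mathcal D_2$ is a union of at most $p/\eta$ disjoint intervals. Also, $\hat\kappa$ is supported on at most $Cp/H$ frequencies. Consequently,
$$\|1_{\mathcal D_2}\|_W\le e^{o(n)},\qquad\|h\|_W\le\mu e^{o(n)}. \tag{4.4}$$

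Define
$$F(y)=z^{A(y)}e^{wh(y)},\qquad\Phi(v)=E\prod_\omega F(v+T_\omega).$$
The expectation is over $\Delta$ and the $B_{ij}$. The factor $e^{wh}$ will cancel the local fluctuations in the density of the $Y_\sigma$. By (4.3), whatever the arguments,
$$\text{a product of }2^M\text{ values of }F\text{ is at most }p^{2-\delta+o(1)}, \tag{4.5}$$
and a product of $2^{M-1}$ values is at most $p^{1-\delta/2+o(1)}$.

**(4.6) Lemma.** *Let $v\notin\mathcal D_2$. Fix values of the $B_{ij}$ in $\mathcal T$, and suppose $Q$ is free. Then, uniformly,*
$$E_\Delta\prod_{\omega\in Q}F(v+T_\omega)\le1+o(1).$$

*Proof.* Translate so that $v=0$. By (3.13a), $h(T_\omega)=\bar A(T_\omega)$ for every $\omega$. Interchanging the sums over $\omega$ and $\sigma$ gives
$$\prod_{\omega\in Q}F(T_\omega)=\prod_\sigma z^{R(Y_\sigma)}\,e^{w\bar R(Y'_\sigma)}. \tag{4.7}$$

Take $I$ from (3.13b), and let $\mathcal E=\{\sigma:Y_\sigma'\in I\}$. This set does not depend on $\Delta$. There are no defects within $n^3\eta$ of $0$. So $\mathcal E$ is affinely independent, and $q=|\mathcal E|\le n^{0.76}$. For the same reason, at most $n^4$ of the $Y_\sigma'$ lie within $n^3\eta/2$ of $0$. By (3.13b),
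$$\sum_{\sigma\notin\mathcal E}|\bar R(Y_\sigma')|\le n^{-1}+2^me^{-n}.$$
Since $z\le1$, the factors in (4.7) with $\sigma\notin\mathcal E$ have product at most $1+o(1)$. We may therefore assume $q\geq1$, and consider only $\sigma\in\mathcal E$.

We next make these $Y_\sigma$ independent. By Cramer's rule, there are an integer $D\ge1$ and vectors $f_\sigma\in\mathbb Z^{m+1}$ such that
$$(1,-\sigma')\cdot f_\sigma=D\,1\{\sigma=\sigma'\}\qquad(\sigma,\sigma'\in\mathcal E).$$
Both $D$ and the entries of the $f_\sigma$ are at most $q^q\le e^{n^{0.8}}$ in absolute value.

Let the $V_\sigma$ be independent and uniform on $\{1,\dots,\zeta_1\}$. Every entry of $\sum V_\sigma f_\sigma$ is at most $\zeta/n^2$ in absolute value. Independently, let $\Delta^*$ be defined like $\Delta$, with $\zeta+\lceil\zeta/n^2\rceil$ in place of $\zeta$. Comparing the sizes of the two boxes shows that, for every $y\in\mathbb Z^{m+1}$,
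$$P(\Delta=y)\le(1+o(1))\,P\Big(\Delta^*+L\sum_{\sigma\in\mathcal E}V_\sigma f_\sigma=y\Big).$$
So, at the cost of a factor $1+o(1)$, we may substitute the vector on the right for $\Delta$. Then
$$Y_\sigma=Y_\sigma'+(1,-\sigma)\cdot\Delta^*+LDV_\sigma\qquad(\sigma\in\mathcal E).$$

Given $\Delta^*$, these variables are independent. Each is uniform on a progression $J_\sigma$ with $\zeta_1$ distinct terms. Every point $y$ of $J_\sigma$ has the form $Y_\sigma'+Lj$ with $|j|\le3n\zeta$. By (3.1) and (3.2), $|\bar R(y)-\bar R(Y_\sigma')|\le n^{-2}$. Now (3.13c) gives
$$e^{w\bar R(Y_\sigma')}\operatorname{av}_{J_\sigma}z^R\le1+3n^{-2}.$$
Multiply these $q\le n$ inequalities. □

**(4.8) Lemma.** *Uniformly in $v\notin\mathcal D_2$, we have $\Phi(v)\le1+o(1)$.*

*Proof.* A *short relation* is a nonzero vector $\nu\in\{0,\pm1\}^M$, with at most $\theta n$ nonzero entries, such that $|\nu\cdot b|<\ell$ in $\mathbb Z_p$. By (3.3) and the choice of $\theta$, the chance that there is a short relation is at most
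$$p^{\delta/8}C\ell/\eta\le p^{-1+\delta/4}.$$
The chance of two short relations which are not equal up to sign is at most $p^{-2+\delta/2}$. Indeed, two such vectors have a nonzero $2\times2$ minor, and we may condition on all the $b_i$ outside its two columns.

Split the expectation defining $\Phi(v)$ into four parts.

1. The complement of $\mathcal T$ contributes $o(1)$, by (4.5).
2. On $\mathcal T$ with no short relation, the whole cube is free. This part contributes at most $1+o(1)$, by (4.6).
3. On $\mathcal T$ with exactly one short relation up to sign, choose $i$ in its support. The face $\omega_i=0$ is free, so (4.6) applies to it. The product over the opposite face is at most $p^{1-\delta/2+o(1)}$. This part contributes at most $p^{-\delta/4+o(1)}$.
4. The rest contributes at most $p^{-2+\delta/2}\,p^{2-\delta+o(1)}=o(1)$, by (4.5). □

*Proof of (4.1).* Both $u$ and $u+b$ are uniform. By (3.5), both are flat except with probability $2p^{-10}$, which is $o(e^{-w\lambda})$.

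Suppose $u+b$ is flat. The $S_\omega$ are a translate of its subset sums. So (4.3) and (4.4) give
$$\sum_\omega h(S_\omega)\ge\lambda-o(1).$$
By (4.2),
$$z^{N_x}\le(1+o(1))\,e^{-w\lambda}\prod_\omega F(\omega\cdot u+T_\omega).$$
It remains to show that, for each flat $u$, the last product has expectation at most $1+o(1)$. This expectation is over all values of $\Delta$ and the $B_{ij}$.

For fixed $\Delta$, apply (3.4) with $F_\omega(y)=F(\omega\cdot u+y)$. Then integrate over $\Delta$, using Hölder's inequality. The result is
$$E\prod_\omega F(\omega\cdot u+T_\omega)\le\prod_\omega\Phi(\omega\cdot u)^{2^{-M}} .$$
By flatness, (3.7) and (4.4), the fraction of $\omega$ with $\omega\cdot u\in\mathcal D_2$ is at most $2n^{-8}$. For these $\omega$, (4.5) gives $\Phi\le p^2$. For the others, (4.8) gives $\Phi\le1+o(1)$. So the right side is at most
$$(1+o(1))\,p^{4n^{-8}}=1+o(1).$$
The bounds are uniform in $a_0'$, which can now be integrated out. □

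*Proof of theorem (1.4).* We may assume $\delta<1$. Adding the summand $a_{i+1}$ replaces the height $N_x$ by $N_x+N_{x-a_{i+1}}$. Hence
$$E\{Z_{i+1}(z)\mid a_1,\dots,a_i\}=Z_i(z)^2. \tag{4.9}$$
For $z=0$ this recursion goes back to Erdős and Rényi. Jaber, Kumar and Zuckerman (2025) use its analogue for general $z$ in linear hashing.

Apply (4.1) with $n+1$ in place of $n$, so that $\lambda$ is replaced by $2\lambda$. Let $m$ and $\mathcal A$ be those belonging to $n+1$. By (4.9), with probability tending to one,
$$E\{Z_n(z)^2\mid\mathcal A\}\le(1+o(1))e^{-2w\lambda}.$$

On the other hand, $z^j\ge1-wj$ for integers $j\ge0$. So $Z_m(z)\ge1-w\ell2^m/p$. Repeated use of (4.9) and Jensen's inequality gives
$$E\{Z_n(z)\mid\mathcal A\}\ge(1-w\ell2^m/p)^{2^{n-m}}=(1-o(1))e^{-w\lambda}.$$
Thus $E\{(e^{w\lambda}Z_n(z)-1)^2\mid\mathcal A\}\to0$ in probability, which proves the theorem. □

## 5. The Corollaries and the Conditions.

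*Proof of (1.5a).* Let $d_j$ be the number of $x$ with $N_x=j$. For fixed $y\in[0,1]$, take $z=y/\lambda$ in (1.4). Then
$$\sum_j\frac{d_je^{\lambda}}{p\lambda^j}\,y^j\to e^y\quad\text{in probability.}$$
Any subsequence has a further subsequence along which this holds almost surely for all rational $y\in[0,1]$. The coefficients are nonnegative, and their sums are bounded. Any coefficientwise limit therefore has generating function $e^y$ on $[0,1)$. So the $j$th coefficient tends to $1/j!$. □

*Proof of (1.5b).* Adding summands cannot empty a cell. By decreasing $n$, we may assume $\lambda\le3\log p$ while keeping $\lambda-\log p\to\infty$. Theorem (1.4), applied to $n-2$, gives $Z_{n-2}(0)\le2e^{-\lambda/4}$ with probability tending to one.

Fix $K$. By (4.9) and two applications of Markov's inequality,
$$pZ_n(0)\le16K^3pe^{-\lambda}$$
except with probability $2/K+o(1)$. The left side is an integer, and the right side tends to zero. Let $K\to\infty$. □

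*Proof of (1.5c).* The count is at most $pZ_n(z)z^{-z\lambda}$, which gives the upper bound.

For the lower bound, fix $0<y<z$ with $\beta(1-y)<1$. Give each $x$ a weight proportional to $y^{N_x}$. Apply (1.4) at $y$ and at $ye^{\pm t}$, for small fixed $t$. Markov's inequality then shows that $N_x/\lambda$ concentrates at $y$ under these weights. So at least $\frac12pZ_n(y)\,y^{-(y+o(1))\lambda}$ values of $x$ have $N_x=(y+o(1))\lambda$. Let $y$ increase to $z$. □

*Proof of (1.6).* When $n=O(\log p)$, the $a_i$ are distinct with probability tending to one. So sampling with and without replacement are equivalent here. The covering probability increases with $n$, and the displayed bounds follow from (1.5a) with $j=0$ and from (1.5b).

By the prime number theorem, the primes for which $\log_2(p\log p)$ is within $\delta$ of an integer have upper relative density $O(\delta)$. Let $\delta\to0$. □

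*Proof of (1.7).* Choose a prime $p$ between $n^22^n$ and $2n^22^n$. Round each point down to a multiple of $1/p$. This gives uniform residues, and moves each subset sum by less than $n/p$.

Fix $0<\delta<1$, and take $\ell=\lfloor(1\pm\delta)p2^{-n}\log p\rfloor$, which is of order $n^3$. By (1.5), with probability tending to one, there is an empty cell for the smaller width and none for the larger. The rounding error is $o(\ell/p)$, and $\log p\sim n\log2$. □

We conclude with the conditions. Some restriction on the group is necessary. In $(\mathbb Z/2\mathbb Z)^d$ the subset sums form a subgroup, and the Poisson law fails.

For $z=0$, the constant $1$ in the condition $\lambda\le(1-\delta)\log p$ is best possible, by (1.5b). For $z>0$, we do not claim that the condition in (1.4) is sharp.

By (1.5c), the histogram is not uniformly close to flat when $\lambda$ is asymptotic to any fixed positive multiple of $\log p$. This parallels Freedman's (1977) result for independent sums, where uniform convergence fails if $k=O(\sqrt n\log n)$.

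The proof leaves three questions open: the double-exponential law in the window $\lambda=\log p+O(1)$, the height of the tallest bar, and the corresponding results for unreduced sums under the normal curve.
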